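# Iteration-Complexity of Generalized Forward–Backward Splitting with Self-Tuned Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study splitting methods for finding a zero of $B+\sum_{i=1}^nL_i^*A_iL_i$ on a Hilbert space, where $B$ is $\beta$-cocoercive, the $A_i$ are maximal monotone and $\|L_i\|\le1$. The Generalized Forward–Backward (GFB) algorithm attaches a weight to each $A_i$, and good weights depend on the unknown dual solution. We give a variant that finds its weights during the run. Assume that a primal–dual solution exists, that evaluations are exact, and that a step size $\gamma\le2\beta$ is given. After $k$ iterations, each making at most $4n$ resolvent calls in $O(\log 2n)$ parallel rounds, the method has produced a verifiable certificate whose largest residual is $O((R+\gamma D)/k)$. Here $R$ is the initial primal distance and $D$ is the sum of the initial dual distances. The constant is universal, whereas relaxed or anchored GFB with any fixed weights can lose a factor of order $\sqrt n$. For $n\ge2$ and in infinite dimension, we prove a matching lower bound for all deterministic methods. We also show that such methods cannot learn the one remaining parameter $\gamma$.

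## 1. Introduction

### 1.1 Problem statement

A large part of convex optimization for imaging and learning concerns objectives $f+\sum_ih_i\circ L_i$, with $f$ smooth and each $h_i$ accessible through its proximity operator. Their optimality conditions are instances of

$$\text{Find }x\in\mathcal H\text{ such that }\quad 0\in Bx+\sum_{i=1}^nL_i^*A_iL_ix. \tag{1}$$

Here $B$ is $\beta$-cocoercive on a real Hilbert space $\mathcal H$, each $A_i$ is maximal monotone on a real Hilbert space $\mathcal G_i$, and $L_i:\mathcal H\to\mathcal G_i$ is linear with $\|L_i\|\le1$. Throughout, we assume that there is a *primal–dual solution* $(x^\star,y^\star)$, that is,

$$y_i^\star\in A_iL_ix^\star,\qquad Bx^\star+\sum_iL_i^*y_i^\star=0 .$$

Given a starting point $(x^0,y^0)$, we write

$$R=\|x^0-x^\star\|,\qquad D=\sum_{i=1}^n\|y_i^0-y_i^\star\| .$$

A *certificate* is a tuple $c=(x,(u_i,g_i)_i)$ with $g_i\in A_iu_i$. Its residuals are

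$$P=\max_i\|u_i-L_ix\|,\qquad Q=\Big\|Bx+\sum_iL_i^*g_i\Big\| .$$

Both are computable, and $x$ solves (1) when both vanish.

For $L_i=\mathrm{Id}$, the GFB algorithm [1] solves (1) using a step size $\gamma$ and positive weights $\omega_i$ of sum one. Liang, Fadili and Peyré [2, 3] bounded its weighted residual by $O(d_0/\sqrt k)$ pointwise and by $O(d_0/k)$ in the ergodic sense, where $d_0$ is the weighted distance to a fixed point. Halpern anchoring makes the $O(d_0/k)$ bound pointwise [4, 5], which is optimal for a given nonexpansive operator [6].

These bounds depend strongly on the weights. When $B=0$ and $y^0=0$,

$$d_0^2=R^2+\gamma^2\sum_i\|y_i^\star\|^2/\omega_i .$$

The infimum over $\omega$ is $R^2+\gamma^2D^2$, and it calls for $\omega_i\propto\|y_i^\star\|$. Uniform weights can inflate $d_0$ by a factor of order $\sqrt n$. Moreover, the weighted residual controls $\|u_i-x\|$ only up to the factor $\omega_i^{-1/2}$. Grid search over the weights is exponential in $n$. We ask whether one run can do as well as the best weights.

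The choice of such parameters has received much attention. They can be fixed beforehand from the problem data [7, 8], or adjusted during the run by residual balancing [9], by spectral estimates [10], or by online learning [11]. Entropic smoothing handles multipliers bounded in $\ell^1$ for minimax problems, at the price of a factor $\sqrt{\log n}$ in the objective gap [12]. For convex feasibility, Nesterov's minimax scheme [13, §2.3] applied to the squared distances avoids this factor, by solving a quadratic program at each iteration. Zhang and Jaillet [14] update dual blocks at different prescribed rates and bound an ergodic duality gap. We know of no earlier bound for (1) that matches the best weights up to a constant independent of $n$.

### 1.2 Contributions

Of the $n$ free parameters in $(\gamma,\omega)$, we show that $n-1$ can be learned at the cost of a universal constant, and that the last one cannot.

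* Given only $\gamma\in\,]0,2\beta]$, Algorithm 1 finds a certificate with $\max\{P,\gamma Q\}=O((R+\gamma D)/k)$ (Theorem 1). This gives the weighted $O(1/k)$ bound for all weights at once. With restarts, it converges linearly under an error bound, at a rate governed by the best weights (Theorem 2).
* For $n\ge2$ and in infinite dimension, the deterministic complexity of reaching $P\le\epsilon_1$ and $Q\le\epsilon_2$ is $\Theta(1+R/\epsilon_1+(D+R/\beta)/\epsilon_2)$, in units of $n$ resolvent calls and one evaluation of $B$. It is attained without knowing $R$, $D$ or the weights (Corollary 1).
* In the same setting, no deterministic method guarantees both $P=O(R/k)$ and $Q=O(D/k)$ on all problems with $B=0$, although the choice $\gamma=R/D$ does so (Corollary 2).

Three ingredients are borrowed. Coupling blocks of different periods through a mixture of proximal terms appears in [14]. Querying at running averages is the idea of anchoring and of the anytime conversion of [15]. Our lower bound builds on the round-by-round adversary of Woodworth and Srebro [16]. The new ingredient is a rule that raises the weight and the call frequency of an operator together, and pays for both with dissipated energy.

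Unlike [2], we assume exact evaluations. Our constants are large and have not been optimized.

## 2. Iteration-complexity bounds

### 2.1 Preliminaries

Write $J_A=(\mathrm{Id}+A)^{-1}$. Fix $\gamma\in\,]0,2\beta]$, with any $\gamma>0$ allowed if $B=0$, and set

$$r(c)=\max\{P,\gamma Q\}.$$

When $L_i=\mathrm{Id}$, every convex combination $\bar u$ of the $u_i$ satisfies $\|B\bar u+\sum_ig_i\|\le Q+P/\beta\le3r(c)/\gamma$. So $r$ also controls the termination criterion of [2].

Replace $A_i$ by $\gamma(A_i(\cdot+L_ix^0)-y_i^0)$ and $B$ by $\gamma(B(\cdot+x^0)+\sum_iL_i^*y_i^0)$. This leaves $R$ and $P$ unchanged, and multiplies $D$ and $Q$ by $\gamma$. We therefore state and analyze the algorithm under the normalization

$$x^0=0,\qquad y^0=0,\qquad\gamma=1,\qquad B\text{ is }\tfrac12\text{-cocoercive}. \tag{2}$$

The index $0$ stands for $B$, with $L_0=\mathrm{Id}$ and $y_0^\star=Bx^\star$. We denote by $\Pi_\rho$ the projection onto the ball $\{x\in\mathcal H:\|x\|\le\rho\}$.

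### 2.2 GFB with self-tuned weights

Let $m$ be the smallest power of two with $m\ge\log_2(4n)$. Each index $i\ge1$ has a weight $\omega_i\in\{2^\ell/n:\ell=0,1,\dots\}$. The current weight determines a period and a step size,

$$\tau_i=\max\Big\{\frac1{n\omega_i},\frac1m\Big\},\qquad\gamma_i=\frac{\tau_i}{\omega_i}.$$

We fix $\omega_0=\tau_0=\gamma_0=1$ and write $\Omega=\sum_{i\ge1}\omega_i$. An index $i$ is *due* at time $t$ if $t$ is a multiple of $\tau_i$.

---

**Algorithm 1: GFB with self-tuned weights.**

**Initialization.** For $i\ge1$, set $\omega_i=1/n$ and $u_i=J_{A_i/\omega_i}(0)$. Select an index $i$ maximizing $\|u_i\|$. If doubling $\omega_i$ keeps $\Omega\le2$, double it, recompute $u_i$ and select again. Otherwise stop, and call the resulting values $\omega_i^0$, $u_i^0$ and $\Omega^0$.

Set $\pi_i^0=(u_i^0,-\omega_i^0u_i^0)$ for $i\ge1$, and $\pi_0^0=(0,B0)$. Record the certificate $(0,(\pi_i^0)_{i\ge1})$ and let $\rho_0$ be its residual $r$. If $\rho_0=0$, return it. Otherwise run stages with $\rho=\rho_0,2\rho_0,4\rho_0,\dots$

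**Stage with radius $\rho$.** Restore the initial weights. Set $t=0$, $\pi_i=(u_i,g_i)=\pi_i^0$, $x_i=0$ and $w_i=0$. Repeat (a)–(d).

**(a)** For each due index $i$, in parallel, let $\theta=\tau_i/(t+12+\tau_i)$ and compute $\pi'=(u',g')$ by

$$\begin{aligned}
i\ge1:&\quad z=(1-\theta)(u_i+\gamma_ig_i)+\theta(L_ix_i+w_i),\quad u'=J_{\gamma_iA_i}z,\quad g'=(z-u')/\gamma_i;\\
i=0:&\quad u'=(1-\theta)u_0+\theta x_0,\quad g'=Bu'.
\end{aligned}$$

Set $\tilde\pi_i=(\tilde u_i,\tilde g_i)=\pi_i+(\pi'-\pi_i)/\theta$, and then $\pi_i\leftarrow\pi'$.

**(b)** For $s\in[t,t+1/m[$ define

$$x(s)=\Pi_\rho\left(\frac{\sum_{i\ge0}(x_i/\gamma_i-L_i^*\tilde g_i)}{\sum_{i\ge0}1/\gamma_i}\right),$$

and set $t\leftarrow t+1/m$.

**(c)** For each due index $i$, set $x_i\leftarrow\tau_i^{-1}\int_{t-\tau_i}^tx(s)\,ds$. If $i\ge1$, set $w_i\leftarrow w_i+L_ix_i-\tilde u_i$. If now $\|w_i\|>\rho$, perform a *doubling*:

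$$\omega_i\leftarrow2\omega_i,\qquad w_i\leftarrow0,\qquad x_i\leftarrow x_i/2 .$$

**(d)** If $\Omega>4$, end the stage. Otherwise, if $t$ is an integer, record $c=(u_0,(u_i,g_i)_{i\ge1})$, and end the stage if $r(c)>37\rho/(t+12)$.

---

An *iteration* is completed whenever (d) is executed at an integer time or ends a stage.

To see the link with GFB, omit the index $0$, the projection and the doublings, and take $L_i=\mathrm{Id}$, $\tau_i=\theta=1$ and $\Omega=1$. The vectors $x_i-w_i$ then follow the unrelaxed GFB recursion for $B=0$.

The analysis rests on two effects of a doubling. Erasing $w_i$ removes energy $\omega_i\rho^2/2$, so the total weight stays bounded. It also leaves a permanent error of order $\tau_i\rho$ in the accumulated discrepancy between $u_i$ and $L_ix$. The shrinking periods make these errors summable, and the bound on the total weight means that few operators have short periods.

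**Proposition 1.** *Every index is due at every integer time. An iteration evaluates $B$ once and makes at most $4n$ resolvent calls, in at most $m<2\log_2(4n)$ parallel rounds.*

*Proof.* The periods are powers of $1/2$ in $[1/m,1]$, and each new period divides the previous one. So the calls to index $i$ in one iteration start disjoint subintervals of a unit interval. Each has length at least $1/(n\omega_i)$, where $\omega_i$ is the weight at the last execution of (a) in that iteration. At that moment $\Omega\le4$. ∎

### 2.3 Upper complexity bounds for (1)

We now state the main results. All their proofs are in Section 4.

**Theorem 1 (Pointwise bound without weights).** *Let $\gamma\in\,]0,2\beta]$. The initialization evaluates $B$ once and makes at most $2n$ resolvent calls. After $k\ge1$ iterations, the recorded certificate with smallest residual satisfies*

$$\max\{P,\gamma Q\}\le\frac{888\,(R+10\gamma D)}{k}$$

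*for every primal–dual solution.*

For positive weights $\omega$ of sum one, define

$$r_\omega(c)^2=\sum_i\omega_i\|u_i-L_ix\|^2+\gamma^2Q^2,\qquad d_\omega(x,y)^2=\|x-x^\star\|^2+\gamma^2\sum_i\frac{\|y_i-y_i^\star\|^2}{\omega_i}.$$

By the definitions and the Cauchy–Schwarz inequality,

$$r_\omega(c)\le\sqrt2\,r(c),\qquad R+10\gamma D\le\sqrt{101}\,d_\omega(x^0,y^0). \tag{3}$$

Hence a single run achieves $r_\omega=O(d_\omega(x^0,y^0)/k)$ for all $\omega$ simultaneously. This carries over to error bounds, which were used with fixed weights in [3].

**Theorem 2 (Linear rate with the best weights).** *Let $c^0$ be a certificate and $\kappa>0$. Suppose that for every certificate $c=(x,(u_i,g_i)_i)$ with $r(c)\le r(c^0)$ there are weights $\omega$ and a primal–dual solution such that $d_\omega(x,g)\le\kappa\,r_\omega(c)$.*

*Starting with $c=c^0$, run Algorithm 1 from $(x,g)$ until it records a certificate with residual at most $r(c)/2$, replace $c$ by that certificate, and repeat. For $0<\epsilon<r(c^0)$, this reaches $r\le\epsilon$ within $O\big((1+\kappa)\lceil\log_2(r(c^0)/\epsilon)\rceil\big)$ iterations and initializations, with a universal constant.*

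The procedure uses neither $\kappa$ nor the weights, which may vary with $c$.

### 2.4 Lower complexity bounds for (1)

In this subsection $n\ge2$, $\mathcal H$ is infinite-dimensional, $L_i=\mathrm{Id}$ and $(x^0,y^0)=0$.

A *method with budget $k\ge1$* is a deterministic procedure making at most $k$ evaluations of $B$ and at most $nk$ calls $(i,\lambda,z)\mapsto J_{\lambda A_i}z$ with $\lambda>0$. All choices may depend arbitrarily on earlier answers. It returns a certificate whose pairs $(u_i,g_i)$ come from its calls. This last requirement costs at most one unit of budget, since any valid pair is reproduced by the call $J_{A_i}(u_i+g_i)$.

**Theorem 3 (Lower bound).** *Fix $R,D,\beta>0$ and a method with budget $k$.*

(i) *There are two problems, with $B=0$ and subdifferentials $A_i$, on which the method returns the same certificate. The first has a primal–dual solution with $\|x^\star\|=R$ and $y^\star=0$. The second has one with $x^\star=0$ and $\|y_i^\star\|\le D/n$ for all $i$. The certificate satisfies*

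$$P\ge\frac{R}{20k}\qquad\text{or}\qquad Q\ge\frac{D}{20k}.$$

(ii) *There is a problem with all $A_i=0$, a $\beta$-cocoercive $B$ and $\|x^\star\|=R$, on which $Q\ge R/(4\beta k)$.*

**Corollary 1 (Optimal complexity).** *Consider all problems with $\beta$-cocoercive $B$ that have a primal–dual solution with $\|x^\star\|\le R$ and $\sum_i\|y_i^\star\|\le D$. The least budget guaranteeing $P\le\epsilon_1$ and $Q\le\epsilon_2$ on this class is, up to universal constants,*

$$1+\frac R{\epsilon_1}+\frac{D+R/\beta}{\epsilon_2}.$$

*Algorithm 1 attains it with $\gamma=\min\{\epsilon_1/\epsilon_2,2\beta\}$, without knowing $R$ or $D$.*

**Corollary 2 (The step size cannot be learned).** *Let $a,b,a',b'\ge0$. Suppose that a method with budget $k$ guarantees*

$$P\le(aR+bD)/k,\qquad Q\le(a'R+b'D)/k$$

*for every problem with $B=0$ and each of its primal–dual solutions. Then there is a fixed $\gamma>0$ such that, for all $R,D\ge0$,*

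$$aR+bD\ge\tfrac1{20}(R+\gamma D),\qquad a'R+b'D\ge\tfrac1{20}(R/\gamma+D).$$

So every guarantee of this form is implied, up to a universal constant, by Theorem 1 for one fixed $\gamma$. The step size is an exchange rate between the two residuals, and the user must supply it.

These are worst-case statements. They do not exclude faster randomized methods, or faster methods on subclasses such as $B=\nabla f$.

## 3. An example

We illustrate the cost of fixed weights by an exact computation. Take $B=0$, $L_i=\mathrm{Id}$, $n\ge2$, any $\gamma>0$, and any positive weights of sum one. The GFB operator is

$$(\mathbf T\mathbf z)_i=z_i+J_{\gamma A_i/\omega_i}(2x-z_i)-x,\qquad x=\sum_j\omega_jz_j .$$

The map $\mathbf N=2\mathbf T-\mathrm{Id}$ is nonexpansive for the norm $\|\mathbf z\|_\omega^2=\sum_i\omega_i\|z_i\|^2$ [1]. Consider any scheme with

$$\mathbf z^0=0,\qquad\mathbf z^{j+1}\in\operatorname{conv}\{\mathbf z^l,\mathbf N\mathbf z^l:l\le j\}.$$

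This covers relaxation, ergodic averaging, anchoring and their restarts. By induction, $\|\mathbf z^k\|_\omega\le k\|\mathbf N0\|_\omega$.

Relabel so that $\omega_1\le1/n$. Let $k\ge\sqrt n/4$, and define $\phi\in\,]0,\pi/2]$ by $\sin\phi=\sqrt n/(4k)$. In $\mathbb R^2$, take $x^\star$ of norm $R$. Let $A_2$ be the normal cone of the line $\mathbb Rx^\star$, and $A_1$ that of a line crossing it at $x^\star$ with angle $\phi$. Set the other $A_i$ to zero. Then $y^\star=0$ is a dual solution, so $D=0$.

We have $\|\mathbf N0\|_\omega=2\sqrt{\omega_1}R\sin\phi\le R/(2k)$. Hence $x^k=\sum_i\omega_iz_i^k$ has norm at most $R/2$. The vector $x^k-x^\star$ thus has length at least $R/2$, and it makes an angle at least $\phi/2$ with one of the two lines. Every certificate at $x^k$ therefore has

$$P\ge\frac R2\sin\frac\phi2\ge\frac{\sqrt n\,R}{16k}.$$

On the same problem, Theorem 1 gives $P\le888R/k$.

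## 4. Proofs

### 4.1 Preparatory lemmata

We work under (2). Put $\pi_i^\star=(L_ix^\star,y_i^\star)$ for $0\le i\le n$, and define the quadratic forms

$$q_i(u,g)=\langle u,g\rangle\quad(i\ge1),\qquad q_0(u,g)=\langle u,g\rangle-\tfrac12\|g\|^2 .$$

Each $q_i$ is nonnegative on differences of points in the graph of the $i$-th operator.

**Lemma 1.** *If $\langle v-a,v-b\rangle\le0$, then $\|v\|^2\le\|a\|^2+\|b\|^2$.*

*Proof.* The hypothesis reads $\|v-\frac{a+b}2\|\le\|\frac{a-b}2\|$. Thus $\|v\|\le\|\frac{a+b}2\|+\|\frac{a-b}2\|\le(\|a\|^2+\|b\|^2)^{1/2}$. ∎

**Lemma 2.** *The initialization makes at most $2n$ resolvent calls, and*

$$\rho_0\le4R+5D,\qquad\sum_{i=0}^nq_i(\pi_i^0-\pi_i^\star)\le(R+2D)^2 .$$

*Proof.* Each doubling adds at least $1/n$ to $\Omega\in[1,2]$, so there are at most $n$ of them.

Let $u=J_{A_i/\omega}(0)$. Monotonicity gives $\langle u-L_ix^\star,u+y_i^\star/\omega\rangle\le0$, so by Lemma 1,

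$$\|u\|\le R+\|y_i^\star\|/\omega. \tag{4}$$

If $u'=J_{A_i/(2\omega)}(0)$, monotonicity and Cauchy–Schwarz give $(\|u\|-\|u'\|)(\|u\|-2\|u'\|)\le0$. Hence $\|u'\|\le\|u\|$, and $\max_i\|u_i\|$ never increases. Call its final value $\mu$.

Let $\omega'$ be the weights obtained by also performing the refused doubling. Their sum exceeds $2$, so the indices with $\omega_i'>1/n$ have total weight greater than $1$. Each of them was selected when its weight was $\omega_i'/2$, and then $\|u_i\|\ge\mu$. By (4), $(\mu-R)\omega_i'\le2\|y_i^\star\|$. Summing gives $\mu\le R+2D$.

Since $B$ is $2$-Lipschitz, $\|B0\|\le\|Bx^\star\|+2R\le D+2R$. Therefore $\rho_0\le\|B0\|+2\mu\le4R+5D$.

Finally, $q_0(\pi_0^0-\pi_0^\star)\le R^2/2$, and for $i\ge1$,

$$q_i(\pi_i^0-\pi_i^\star)\le\omega_i^0\|u_i^0\|(R-\|u_i^0\|)+\|y_i^\star\|(\mu+R)\le\tfrac14\omega_i^0R^2+2\|y_i^\star\|(R+D).$$

The total is at most $R^2+2D(R+D)\le(R+2D)^2$. ∎

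From now on, fix a stage with radius $\rho\ge\rho_0$. Note that $\|u_i^0\|\le\rho$.

A *cycle* of index $i$ runs from a call in (a) to the next update of that index in (c). We write $\omega,\tau,\tilde\pi=(\tilde u,\tilde g)$ for its data and $x^-,w^-$ for the values of $x_i,w_i$ at its start. We write $x^+,w^+$ for their values at its end, before any doubling, and put $\delta=x^+-x^-$. The vectors $x^-,x^+,w^-$ have norm at most $\rho$. By (a) and (c), for $i\ge1$,

$$\tilde u+\gamma_i\tilde g=L_ix^-+w^-,\qquad w^+=w^-+L_ix^+-\tilde u=\gamma_i\tilde g+L_i\delta. \tag{5}$$

For $i=0$ we have $\tilde u=x^-$.

The pairs $\tilde\pi$ need not lie in the graphs. The next lemma replaces monotonicity for them.

**Lemma 3.** *Consider the first cycles of an index $i\ge0$, covering $[0,t[$, and let $\pi_i$ be the graph point computed in the last of them. Then*

$$(t+12)\pi_i=12\pi_i^0+\sum\tau\tilde\pi,\qquad\sum\tau\,q_i(\tilde\pi-\pi_i^\star)\ge-12\,q_i(\pi_i^0-\pi_i^\star). \tag{6}$$

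*Proof.* For a cycle starting at time $s$, put $a=s+12$. The old and new graph points satisfy $(a+\tau)\pi'=a\pi+\tau\tilde\pi$, which telescopes to the first identity. Since $q_i$ is a quadratic form, we also have

$$a\,q_i(\pi-\pi_i^\star)+\tau\,q_i(\tilde\pi-\pi_i^\star)=(a+\tau)\,q_i(\pi'-\pi_i^\star)+\frac{a\tau}{a+\tau}\,q_i(\tilde\pi-\pi).$$

The last term is nonnegative because $\tilde\pi-\pi=(\pi'-\pi)/\theta$. Sum over the cycles and use $q_i(\pi_i-\pi_i^\star)\ge0$. ∎

**Lemma 4.** *Let $i\ge1$. Summed over any initial sequence of its cycles, $U_i=\sum\tau(\tilde u-L_ix^+)$ satisfies $\|U_i\|\le24\rho$. This remains true if the last cycle is completed with arbitrary values $x(s)$ of norm at most $\rho$.*

*Proof.* We prove by induction that every cycle satisfies $\gamma_i\|\tilde g\|\le6\rho$, where $\gamma_i$ is the step size of that cycle.

Suppose that this holds for the first $j\ge0$ cycles. By (5), they have $\|w^+\|\le8\rho$ and $U_i=\sum\tau(w^--w^+)$. Group them by weight. Each group starts with $w^-=0$, so it telescopes to a vector of norm at most $8\rho\tau$. The weights in use satisfy $2^\ell/n\le4$, so $\ell\le m$. Hence

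$$\|U_i\|\le8\rho\sum_{\ell=0}^m\max\{2^{-\ell},1/m\}\le24\rho .$$

Of the last value $x^+$, this uses only $\|x^+\|\le\rho$.

Let $(u,g)$ be the graph point held just before the next call, at time $t$, and let $\gamma_i$ be the step size of that call. By (6),

$$(t+12)u=12u_i^0+L_i\int_0^tx(s)\,ds+U_i, \tag{7}$$

so $\|u\|\le3\rho$. Also by (6), $g$ is a convex combination of $-\omega_i^0u_i^0$ and the earlier vectors $\tilde g$. Each of these, multiplied by $\gamma_i$, has norm at most $3\rho$:

* For the initial vector, $\gamma_i\omega_i^0\|u_i^0\|\le\rho$.
* An earlier cycle with the same weight caused no doubling. So it had $\|w^+\|\le\rho$, and (5) gives the bound.
* An earlier cycle with a smaller weight had step size at least $2\gamma_i$, and the induction hypothesis gives the bound.

Thus $\gamma_i\|g\|\le3\rho$. The new cycle satisfies $\langle\tilde u-u,\tilde g-g\rangle\ge0$, as in Lemma 3. By (5), this means

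$$\big\langle\gamma_i\tilde g-(L_ix^-+w^--u),\ \gamma_i\tilde g-\gamma_ig\big\rangle\le0 .$$

Lemma 1 gives $\gamma_i^2\|\tilde g\|^2\le(25+9)\rho^2$, which completes the induction. ∎

**Lemma 5.** *Assume $R\le\rho$. Consider an execution of (d) at time $t$, with current total weight $\Omega$. Let $G=\sum\tau L_i^*\tilde g$, summed over all cycles of all indices begun before $t$. Then*

$$\langle G,x^\star-v\rangle+\frac{\rho^2}2(\Omega-\Omega^0)\le\frac{1+\Omega}2\|v\|^2+24\rho D+12(R+2D)^2 \tag{8}$$

*holds for $v=x^\star$. If $t$ is an integer, it holds for every $v$ with $\|v\|\le\rho$.*

*Proof.* If $t$ is not an integer, some cycles are unfinished. For the purpose of this proof, complete them by setting $x(s)=x^\star$ for $s\ge t$, with no further calls or doublings.

*Upper estimate.* For $s<t$, the projection in (b) gives

$$\sum_{i\ge0}\langle\tilde g_i,L_i(x(s)-v)\rangle\le\sum_{i\ge0}\gamma_i^{-1}\langle x_i-x(s),x(s)-v\rangle .$$

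On the added parts of unfinished cycles, every term on both sides is zero, because there $x(s)=x^\star=v$. Integrate over all cycles. Each term on the right is concave in $x(s)$, and $\tau/\gamma_i=\omega$. By Jensen's inequality, a cycle contributes to the right-hand side at most

$$\omega\langle x^--x^+,x^+-v\rangle=\tfrac\omega2\big(\|x^--v\|^2-\|x^+-v\|^2-\|\delta\|^2\big).$$

The first two terms telescope between doublings. Across a doubling, convexity gives

$$2\omega\|x^+/2-v\|^2\le\omega\|x^+-v\|^2+\omega\|v\|^2 .$$

Since $x_i=0$ initially, their total for index $i$ is at most $\frac12\omega_i\|v\|^2$, with $\omega_i$ the current weight. Therefore

$$\sum_{\text{all cycles}}\Big(\tau\langle\tilde g,L_i(x^+-v)\rangle+\tfrac\omega2\|\delta\|^2\Big)\le\frac{1+\Omega}2\|v\|^2. \tag{9}$$

*Lower estimate.* For each index put

$$E_i=\sum_{\text{cycles of }i}\Big(\tau\langle\tilde g-y_i^\star,L_i(x^+-x^\star)\rangle+\tfrac\omega2\|\delta\|^2\Big).$$

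Let $i\ge1$. Using $L_ix^+-\tilde u=w^+-w^-$, we get

$$E_i=\sum\tau\,q_i(\tilde\pi-\pi_i^\star)+\langle y_i^\star,U_i\rangle+\sum\Big(\tau\langle\tilde g,w^+-w^-\rangle+\tfrac\omega2\|\delta\|^2\Big).$$

By (5) and $\|L_i\|\le1$,

$$\tau\langle\tilde g,w^+-w^-\rangle=\omega\langle w^+-L_i\delta,w^+-w^-\rangle\ge\tfrac\omega2\big(\|w^+\|^2-\|w^-\|^2-\|\delta\|^2\big).$$

Each group of cycles with equal weight starts at $w^-=0$, so it contributes a nonnegative amount to the last sum. A group ended by a doubling contributes at least $\omega\rho^2/2$, and that doubling increases the weight by $\omega$. With Lemmas 3 and 4, we obtain

$$E_i\ge\tfrac{\rho^2}2(\omega_i-\omega_i^0)-24\rho\|y_i^\star\|-12\,q_i(\pi_i^0-\pi_i^\star).$$

For $i=0$, the identity $\tilde u=x^-$ and Lemma 3 give

$$E_0=\sum\Big(q_0(\tilde\pi-\pi_0^\star)+\tfrac12\|\tilde g-y_0^\star+\delta\|^2\Big)\ge-12\,q_0(\pi_0^0-\pi_0^\star).$$

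*Conclusion.* For every index, $\sum\tau(x^+-x^\star)=\int_0^t(x(s)-x^\star)\,ds$. Since $\sum_{i\ge0}L_i^*y_i^\star=0$, the terms containing $y_i^\star$ in the definition of $E_i$ cancel when summed over $i$. So the left-hand side of (9) equals $\sum_{i\ge0}E_i+\langle G,x^\star-v\rangle$. Inserting the lower estimates and Lemma 2 gives (8). ∎

**Lemma 6.** *A stage with $\rho\ge6(R+10D)$ never ends.*

*Proof.* Here $R+2D\le\rho/6$ and $D\le\rho/60$. So the last two terms of (8) sum to at most $\frac34\rho^2$. Taking $v=x^\star$ and using $\Omega^0\le2$ gives

$$\Omega-2\le\frac{1+\Omega}{36}+\frac32 .$$

Hence $\Omega<4$ at every execution of (d).

Now let $t$ be an integer. If $G\ne0$, take $v=-\rho G/\|G\|$ in (8). This gives

$$(\rho-R)\|G\|\le\frac{1+\Omega^0}2\rho^2+\frac34\rho^2\le\frac94\rho^2,$$

so $\|G\|\le3\rho$. By (6), the current certificate satisfies $(t+12)Q\le12\rho_0+\|G\|\le15\rho$.

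For the index $0$, (6) and $\tilde u=x^-$ give $(t+12)u_0=\int_0^tx(s)\,ds-x_0$, where $x_0$ is the current value. Together with (7), this yields

$$(t+12)\|u_i-L_iu_0\|=\|12u_i^0+U_i+L_ix_0\|\le37\rho .$$

So neither test in (d) ends the stage. ∎

### 4.2 Proofs of main results

**Proof of Theorem 1.** We may assume (2) and $\rho_0>0$. The cost of the initialization is given by Lemma 2. By Lemmas 2 and 6, every radius used is at most $12(R+10D)$.

Let $r_*$ be the smallest recorded residual after $k$ iterations. Suppose that the stage of radius $\rho_j=2^j\rho_0$ contributed $k_j\ge1$ of them. If $k_j\ge2$, its certificate at time $k_j-1$ passed the test in (d), so $k_jr_*\le37\rho_j$. If $k_j=1$, the same inequality holds because $r_*\le\rho_0$. Summing over the stages,

$$k\,r_*\le37\sum_j\rho_j\le74\cdot12\,(R+10D).\qquad∎$$

**Proof of Theorem 2.** Consider a run started from a certificate $c$ with $r(c)>0$. By (3) and the hypothesis, it has $R+10\gamma D\le\sqrt{202}\,\kappa\,r(c)$. By Theorem 1, the residual is halved within $\lceil1776\sqrt{202}\,\kappa\rceil$ iterations. ∎

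**Proof of Theorem 3.** (i) Divide the resolvent calls into $3k$ consecutive rounds of at most $\lfloor n/2\rfloor$ calls, possibly empty. This is possible since $\lfloor n/2\rfloor\ge n/3$. Let $S_s$ be the set of indices not called in round $s$, so that $|S_s|\ge n/2$. Put

$$M=3k+1,\qquad a=R/\sqrt M,\qquad d=D/(2\sqrt M).$$

For orthonormal vectors $e_1,\dots,e_M$, write $\xi_s=\langle x,e_s\rangle$ and $e=\sum_se_s$. With $\iota$ denoting an indicator function, define

$$V_i=\{x:\xi_s=\xi_{s+1}\text{ whenever }i\in S_s\},$$

$$h_i^{\rm I}(x)=\tfrac dn\max\{a-\xi_1,0\}+\iota_{V_i}(x),\qquad h_i^{\rm II}=h_i^{\rm I}+\iota_{\{\xi_M=0\}} .$$

The two problems are $A_i=\partial h_i^{\rm I}$ and $A_i=\partial h_i^{\rm II}$.

We build these objects while the method runs. Choose $e_1$ arbitrarily. After round $s$, choose $e_{s+1}$ orthogonal to $e_1,\dots,e_s$ and to all query points so far. Choose $e_M$ orthogonal to the output point $x$ as well.

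If $i$ is called in round $s$, then $i\notin S_s$. So both functions split into a function of $\xi_1,\dots,\xi_s$ and the indicator of a subspace in $\xi_{s+1},\dots,\xi_M$. The first part is common to the two problems and is already determined. The later coordinates of the query vanish, so the second part does not affect the answer. The construction is therefore consistent, and the method behaves identically on both problems.

The first problem is solved by $x^\star=ae$ and $y^\star=0$. The second is solved by $x^\star=0$ and

$$y_i^\star=\frac dn(e_M-e_1)+\sum_{s:\,i\in S_s}\frac d{|S_s|}(e_s-e_{s+1}).$$

Indeed, $y_i^\star\in\partial h_i^{\rm II}(0)$ and these vectors sum to zero. Each coordinate of $y_i^\star$ is a difference of two numbers in $[0,2d/n]$, so $\|y_i^\star\|\le D/n$.

Now consider the returned certificate. Suppose first that $\langle u_i,e_1\rangle<a$ for all $i$. Then $g_i\in-\frac dne_1+V_i^\perp$. Since $e\in V_i$, we get $\langle\sum_ig_i,e\rangle=-d$, and so $Q\ge D/(2M)$.

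Otherwise the output point has $\xi_1\ge a-P$ and $\xi_M=0$. Thus $\sum_s|\xi_s-\xi_{s+1}|\ge a-P$. Averaging over the indices and using $u_i\in V_i$, we find an index $i$ with

$$\frac{a-P}2\le\sum_{s:\,i\in S_s}|\xi_s-\xi_{s+1}|\le2\sum_{s=1}^M|\langle x-u_i,e_s\rangle|\le2\sqrt M\,P .$$

Hence $P\ge R/(5M)$. Since $M\le4k$, this proves (i).

(ii) We use the usual shift construction, as in [6]. Let $M=k+1$, $a=R/\sqrt M$ and

$$Bx=\frac1{2\beta}\Big(x-ae_1-\sum_{s<M}\xi_se_{s+1}\Big).$$

Then $\mathrm{Id}-2\beta B$ is nonexpansive, so $B$ is $\beta$-cocoercive, and $B(ae)=0$.

Choose the orthonormal vectors successively, with $e_s$ orthogonal to the first $s$ queries to $B$, and $e_M$ orthogonal to all these queries and to the output $x$. The $s$-th answer depends only on $e_1,\dots,e_s$, so this is consistent. Finally $\langle Bx,e\rangle=(\xi_M-a)/(2\beta)=-a/(2\beta)$. Hence $Q=\|Bx\|\ge R/(2\beta M)\ge R/(4\beta k)$. ∎

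**Proof of Corollary 1.** With the stated $\gamma$, it suffices to reach $r\le\gamma\epsilon_2$. By Theorem 1, this holds once

$$k\ge888\Big(\max\Big\{\frac R{\epsilon_1},\frac R{2\beta\epsilon_2}\Big\}+\frac{10D}{\epsilon_2}\Big).$$

The initialization and $k$ iterations fit in the budget $4k+2$.

Conversely, suppose that the budget $k$ suffices. Apply Theorem 3(i) with $(R,D')$, where $D'>20k\epsilon_2$. The first problem belongs to the class, so $\epsilon_1\ge R/(20k)$. Apply it with $(R',D)$, where $R'>20k\epsilon_1$. The second problem belongs to the class, so $\epsilon_2\ge D/(20k)$. Theorem 3(ii) gives $\epsilon_2\ge R/(4\beta k)$. ∎

**Proof of Corollary 2.** The common certificate in Theorem 3(i) obeys the guarantees for both problems. So for all $R,D>0$,

$$\min\{aR,bD\}\ge R/20\qquad\text{or}\qquad\min\{a'R,b'D\}\ge D/20 .$$

If $D>20a'R$, the first alternative must hold. Letting $D$ decrease to $20a'R$ gives $a\ge1/20$ and $a'b\ge1/400$. Taking $R>20bD$ gives $b'\ge1/20$. The conclusion follows with $\gamma=20b$. ∎
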